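# Certificate Dimension for Noise-Tolerant Learning: How Many Outputs a Robust Convex Loss Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss for noisy labels should identify the clean label and be easy to minimize. Convex variation-bounded losses do both as functions of a probability vector, using one output per class. We ask how many outputs the two properties require. For every instance-dependent noise model on $K$ labels, we prove a converse to the classical lower bound by flats, which we call the *certificate dimension*. Suppose the model, enlarged by $\epsilon$ in total variation, has certificate dimension $\kappa$. Then a smooth, strongly convex loss with $\mathrm{poly}(\kappa,\log K,1/\epsilon)$ outputs tolerates the original model. Hence every nonconvex loss without misleading stationary points has a convex replacement, at this polynomial cost and with this slack.

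When all that is known is that the clean label is more than $\rho$ times as likely as each other label, avoiding misleading stationary points takes at least $(K-1)/(2\rho)$ outputs. This is asymptotically sharp for large $\rho$ and $K/\rho$. Every convex loss of variation ratio $v\le\rho$ can be compressed to $\lceil K/\lfloor\rho/v\rfloor\rceil$ outputs. On a specially constructed noise model, convex symmetric losses and cross entropy with a linear head need exponentially more outputs than general convex losses. All results concern conditional risks on compact convex prediction sets, and the general construction has no conditioning guarantee.

## 1 Introduction

Research on robust losses has long had to balance two goals. Symmetric losses such as Mean Absolute Error (MAE) tolerate label noise but train poorly (Ghosh, Kumar, and Sastry 2017). Asymmetric losses leave more freedom (Zhou et al. 2021). Wang et al. (2025) showed that a loss $\ell(u_y)$ is asymmetric when its *variation ratio* $\max|\ell'|/\min|\ell'|$ is at most the factor by which the clean label dominates. This gives many losses that are both noise-tolerant and convex in the prediction.

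Their result concerns one noise model and predictions with $K$ coordinates. With so many coordinates, a convex loss can estimate the whole distribution of the noisy label. The two goals come into conflict when the prediction has far fewer coordinates than there are labels, as with large vocabularies or structured annotations. Which noise can a loss with few outputs tolerate, if its stationary points are to be trusted? Does giving up convexity help?

A lower bound on the number of outputs follows from first-order optimality (Ramaswamy and Agarwal 2016; Finocchiaro, Frongillo, and Waggoner 2021). It examines each label distribution separately, whereas a convex loss must serve all of them at once. To our knowledge, no general converse was known. We prove an approximate one. Our contributions are as follows:

- For every noise model, the certificate dimension determines the number of outputs needed, by convex losses and by losses without misleading stationary points alike. The equivalence allows a slack $\epsilon$ in the model and a polynomial in the dimension, $\log K$ and $1/\epsilon$ (Theorem 1). It also characterizes approximate convex calibration for every bounded cost matrix (Corollary 2).
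- For noise constrained only by a dominance factor $\rho\le K$, the answer is $\Theta(K/\rho)$ (Theorems 2 and 3). Explicit convex, asymmetric, variation-bounded losses attain this order.
- Standard losses on affine scores can be far from optimal. The gap is nearly quadratic for dominant noise at high noise rates, and exponential for a constructed noise model (Theorem 4).

## 2 Preliminary

**Learning with Noisy Labels.** An input $x$ has a clean label $y$ in a finite set $\mathcal Y$. Its observed label lies in $[K]$, $K\ge2$, and has distribution $p(x)$ in the simplex $\Delta$. We write $\Delta^\circ$ for the distributions with full support, $\Delta_J$ for the simplex on $J$ points, and $\mathrm{tv}(p,q)=\frac12\|p-q\|_1$.

A *noise model* is a family $\mathcal P=(P_y)_{y\in\mathcal Y}$ of subsets of $\Delta$. It asserts only that $p(x)\in P_y$, so the noise may depend arbitrarily on the instance. The enlarged model $\mathcal P^\epsilon$ consists of the sets
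$$P_y^\epsilon=\{q\in\Delta:\mathrm{tv}(p,q)\le\epsilon\text{ for some }p\in P_y\}.$$
The main example is *dominant noise* $\mathcal D(\rho,\eta)$, with $\rho\ge1$, $0<\eta\le1$, $\mathcal Y=[K]$ and
$$P_y=\{p\in\Delta:\ p_y>\rho\max_{k\ne y}p_k,\quad p_y\ge1-\eta\}.$$
Taking $\eta=1$ leaves the noise rate unrestricted.

**Losses and Their Width.** A *loss of width $m$* consists of a nonempty compact convex set $\mathcal U\subset\mathbb R^m$ and functions $L(\cdot,k)$, $k\in[K]$. These are defined on an open convex neighborhood of $\mathcal U$, and are either all convex or all $C^1$. The conditional risk is
$$R_p(u)=\sum_kp_kL(u,k).$$
A point $u\in\mathcal U$ is *stationary for $p$* if there are (sub)gradients $g_k$ of $L(\cdot,k)$ at $u$ with
$$\Big\langle\sum_kp_kg_k,\ u'-u\Big\rangle\ge0\qquad\text{for all }u'\in\mathcal U.\tag{1}$$
Every minimizer is stationary, and for convex losses the converse holds. We write $\tilde O(X)$ for $O(X\log(2+X))$.

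## 3 Certificate Dimension

This section states the results. The proofs are in Appendix B.

### 3.1 Definitions

**Definition 1 (Noise-Tolerant and Trap-Free Losses).** A loss is *noise-tolerant* for $\mathcal P$ if some decoder $\psi:\mathcal U\to\mathcal Y$ returns $y$ at every minimizer of $R_p$, for all $y$ and $p\in P_y$. It is *trap-free* if this holds at every stationary point. Let $w_{\rm cvx}(\mathcal P)$ be the least width of a convex noise-tolerant loss, and $w_{\rm tf}(\mathcal P)$ the least width of a trap-free loss.

**Definition 2 (Certificate Dimension).** An *$m$-flat* through $q$ is a set $\{p\in\Delta:Gp=Gq\}$ with $G\in\mathbb R^{m\times K}$. The *certificate dimension* $\kappa(\mathcal P)$ is the least $m$ such that every $q\in\Delta^\circ$ lies in an $m$-flat meeting at most one set $P_y$.

Each of these minima is $\infty$ if no such number exists. Informally, someone who knows $q$ can rule out all but one clean label by disclosing $\kappa$ expectations. The flats chosen at different points need not be related.

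### 3.2 General Noise Models

We begin with the known lower bound, adapted to our setting.

**Lemma 1.** Every noise model satisfies $\kappa(\mathcal P)\le w_{\rm tf}(\mathcal P)\le w_{\rm cvx}(\mathcal P)$.

Our main result is the converse.

**Theorem 1 (Certificates Yield Convex Losses).** Let $0<\epsilon<1$, and suppose that $n=\kappa(\mathcal P^\epsilon)+1$ is finite. Then
$$w_{\rm cvx}(\mathcal P)\le\tilde O\big(n^{19}\epsilon^{-16}\log^4K\big).$$
The loss can be taken infinitely differentiable and strongly convex for every label. Moreover, there is $\gamma>0$ such that, for all data obeying $\mathcal P$ and every measurable predictor $f$,
$$\Pr[\psi(f(x))\ne y]\le\gamma^{-1}\,\mathbb E\big[R_{p(x)}(f(x))-\min R_{p(x)}\big].$$

The sets $P_y$ need not be convex, and the bound does not depend on $|\mathcal Y|$. Applying Lemma 1 to $\mathcal P^\epsilon$ gives the following.

**Corollary 1.** If a possibly nonconvex loss of width $m$ is trap-free for $\mathcal P^\epsilon$, then a smooth, strongly convex loss of width $\mathrm{poly}(m,\log K,1/\epsilon)$ is noise-tolerant for $\mathcal P$.

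The proof passes through statistical queries (Kearns 1998). A *query procedure* deterministically asks $T$ queries $g\in[0,1]^K$, each depending on the earlier answers, and then gives an output. An output is *$\tau$-valid for $p$* if it arises from a run in which every answer is within $\tau$ of $\langle g,p\rangle$.

**Lemma 2 (Finding a Certificate).** Let $0<\epsilon<1$, and assign to each $q\in\Delta^\circ$ an $(n-1)$-flat $F(q)$ through $q$. Put
$$\tau=\frac{\epsilon^2}{54n^2},\qquad T=(n+1)\Big(1+\Big\lfloor\frac{\ln K}{2\tau^2}\Big\rfloor\Big).$$
There is a procedure with $T$ queries such that, for every $p\in\Delta$, each $\tau$-valid output is a point $q\in\Delta^\circ$ with $\mathrm{tv}(p,F(q))\le\epsilon$.

**Lemma 3 (From Queries to a Convex Loss).** For every procedure with $T$ queries and every $0<\tau\le1$, there are a smooth, strongly convex loss of width $\tilde O(T^3\tau^{-2}\log K)$, a decoder $\psi$ and a number $\gamma>0$ with the following property. For every $p\in\Delta$, if $R_p(u)\le\min R_p+\gamma$, then $\psi(u)$ is $\tau$-valid for $p$.

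Lemma 3 is a general rule for designing losses: any robust way to deduce the clean label from a few expectations gives a convex loss. The difficulty is that a procedure branches discontinuously, while the minimizer of a strongly convex risk moves continuously with $p$. Following both branches near every threshold could cost $2^T$ outputs. We instead run polynomially many copies with different thresholds, and show that every $p$ avoids all thresholds in at least one copy.

### 3.3 Asymmetric Condition

For dominant noise, we obtain much more precise bounds.

**Theorem 2 (Width under Dominant Noise).** We have
$$\kappa(\mathcal D(\rho,\eta))\ge\frac12\min\Big\{\frac{K-1}{\rho},\ \frac{\eta}{1-\eta}\Big\},$$
where the second term is infinite for $\eta=1$. If $\rho\to\infty$ and $K/\rho\to\infty$, then
$$w_{\rm tf}(\mathcal D(\rho,1))=(1+o(1))\frac{K}{2\rho}.$$

The loss attaining the constant $1/2$ is nonconvex. We next give convex losses that also satisfy a stronger form of tolerance, modeled on Zhou et al. (2021).

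**Definition 3 (Asymmetric Condition).** A loss is *asymmetric* for $\mathcal D(\rho,\eta)$ if there are distinct points $c_1,\dots,c_K$ such that $c_y$ is the only minimizer of $R_p$ for every $p\in P_y$.

Since $e_y\in P_y$, the noise then leaves the clean minimizer unchanged.

Let $\ell$ be convex, decreasing and $C^1$ on $[0,1]$, with finite variation ratio $v$, and extend it linearly outside this interval. Examples are MAE, with $v=1$, and the loss $-\log(t+a)$ of Wang et al. (2025), with $v=1+1/a$. We take $L(\cdot,k)=\ell\circ\phi_k$ for one of two concave scores.

**Grouped score.** Split the labels into $J=\lceil K/b\rceil$ groups of size at most $b=\lfloor\rho/v\rfloor$. Let $j(k)$ be the group of $k$, and choose distinct $s_k\in[0,1]$. On $\Delta_J\times[0,1]$, put
$$\phi_k(u,s)=\tfrac12u_{j(k)}+\tfrac12\min\{u_{j(k)},\,1-|s-s_k|\}.$$

**Hashed score.** Given maps $h_1,\dots,h_D:[K]\to[B]$, put on $(\Delta_B)^D$
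$$\phi_k(u)=\min_{i\le D}u_{i,h_i(k)}.$$

**Theorem 3 (Compressed Variation-Bounded Losses).**

1. If $v\le\rho$, the grouped loss is convex and asymmetric for $\mathcal D(\rho,1)$. Its width is $\lceil K/\lfloor\rho/v\rfloor\rceil$.
2. If $2v\le\rho$ and $\eta<1$, a suitable hashed loss is convex and asymmetric for $\mathcal D(\rho,\eta)$. Its width is $O\big(v\log K/(1-\eta)\big)$.

In particular,
$$\frac{K-1}{2\rho}\le w_{\rm cvx}(\mathcal D(\rho,1))\le\Big\lceil\frac K{\lfloor\rho\rfloor}\Big\rceil.$$
The condition $v\le\rho$ of Wang et al. thus has a further meaning: the unused factor $\rho/v$ can be spent on compressing the prediction.

### 3.4 Symmetric Condition

A loss is *symmetric* if $\sum_kL(u,k)$ is constant. Convex functions with a constant sum are affine, so convex symmetric losses belong to the following class.

**Definition 4 (Static Loss).** A loss is *static with ratio $v\ge1$* if it has one of these forms on $\mathcal U$:

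- $L(u,k)=\Omega(u)+\langle g_k,u\rangle+a_k$, for a function $\Omega$ that does not depend on $k$.
- $L(u,k)=\ell(\langle g_k,u\rangle+a_k)$, where the scores lie in $[0,1]$ and $\ell$ is decreasing and $C^1$ with variation ratio at most $v$.

The first form has ratio 1. It includes cross entropy with a linear softmax head and squared error to codewords.

**Theorem 4 (Limits of Static Losses).**

1. Let $\eta<1$. A static loss of ratio $v$ and width $m$ that is trap-free for $\mathcal D(\rho,\eta)$ satisfies
$$m+1\ge\frac1{25v^2}\min\Big\{\frac{K-1}{\rho^2},\ \frac1{(1-\eta)^2}\Big\}.$$
2. For every integer $r\ge1$ and every $v\ge1$, there is a noise model on $K=2^r+2r$ observed labels with $w_{\rm cvx}\le\tilde O(v^2r^6)$, for which every trap-free static loss of ratio $v$ has width at least $2^{r/2}-1$.

For example, take $\rho=2$ and $1-\eta=K^{-1/2}$. Convex symmetric losses and cross entropy with a linear head need width $\Omega(K)$. The hashed version of MAE needs only $O(\sqrt K\log K)$.

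### 3.5 More Analyses

**Approximate Calibration.** Let $\Lambda_a\in[0,1]^K$ be the cost vector of an action $a$ in a finite set. Its regret at $p$ is $\max_{a'}\langle\Lambda_a-\Lambda_{a'},p\rangle$. Let $\mathrm{cc}_\epsilon$ be the least width of a convex loss whose minimizers decode to actions of regret at most $\epsilon$, for all $p$. Let $\kappa_\epsilon$ be the least $m$ such that every $q\in\Delta^\circ$ lies in an $m$-flat on which a single action has regret at most $\epsilon$.

**Corollary 2.** For every such cost matrix and $0<\epsilon<1$,
$$\kappa_{2\epsilon}\le\mathrm{cc}_{2\epsilon}\le\mathrm{poly}(\kappa_\epsilon,\log K,1/\epsilon).$$

**Bottleneck Layers.** A hidden layer of $m$ units with compact convex range, followed by a fixed smooth head and a smooth loss, is itself a loss of width $m$. This covers variation-bounded losses composed with softmax. Below the bound of Theorem 2, some feature vector is stationary for two noise distributions with different clean labels. That vector may be a saddle point.

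**Limitations.** Theorem 1 controls the number of outputs only. Its loss uses rapidly decreasing weights, so $\gamma$ may be tiny, and we do not bound the cost of evaluating the loss. Its minimizer decodes correctly but may move with the noise. We have not optimized the exponents.

## 4 Conclusion

Up to a slack $\epsilon$ in the noise model and a polynomial involving $\log K$ and $1/\epsilon$, the certificate dimension governs the width of both convex and trap-free losses. For noise constrained only by a dominance factor $\rho\le K$, this width has order $K/\rho$, and variation-bounded losses on concave scores attain it. It remains open whether the general overhead can be made nearly linear, and which noise models admit narrow losses that are also well conditioned.

# Appendix

## A Related Work

Ramaswamy and Agarwal (2016) introduced the convex calibration dimension. They bounded it above by the affine dimension of the cost matrix and showed that it equals $K-1$ for the 0–1 loss. Lemma 1 is their lower-bound argument, in the form given by Finocchiaro, Frongillo, and Waggoner (2021). Convex losses of logarithmic width are known when one label has probability above $1/2$ (Ramaswamy, Tewari, and Agarwal 2018; Nueve et al. 2024). Zhang (2026) studies exact and approximate calibration for the Jaccard measure. Corollary 2 treats approximate calibration for all bounded cost matrices.

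Several tools come from other areas. Lemma 2 combines the duality between moment matching and sandwiching (as in Bazzi 2009) with the multiplicative weights argument of Hardt and Rothblum (2010) and Feldman (2017). Lemma 3 uses randomly shifted rounding (Impagliazzo et al. 2022) and small empirical approximations (Blum, Ligett, and Roth 2008). The hashed score is the count-min estimator (Cormode and Muthukrishnan 2005), which Medini et al. (2019) used to combine separately trained classifiers. We place the minimum inside the loss. Theorem 4(1) adapts a projection argument for deterministic sketches (see Nelson, Nguyen, and Woodruff 2014). Theorem 4(2) resembles the masked parity example of Kasiviswanathan et al. (2011).

## B Proofs

### Proof of Lemma 1

A convex noise-tolerant loss is trap-free, which gives the second inequality. For the first, take a trap-free loss of width $m$ and a minimizer $u$ of $R_q$. Let $G$ have as columns the vectors $g_k$ witnessing (1). The same vectors show that $u$ is stationary for every $p$ with $Gp=Gq$. This flat can therefore meet only $P_{\psi(u)}$. ∎

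### Proof of Lemma 2

**Step 1: testing proximity to one flat.** Fix $q\in\Delta^\circ$. We construct at most $n+1$ queries such that
$$|\langle g,p-q\rangle|\le3\tau\text{ for each query }g\quad\Longrightarrow\quad\mathrm{tv}(p,F(q))\le\epsilon.\tag{2}$$

Let $V\subset\mathbb R^K$ be spanned by $\mathbf 1$ and the rows of the matrix defining $F(q)$, so $\dim V\le n$. Give $V$ the norm $\|a\|=\sum_kq_k|a_k|$. By Auerbach's lemma, $V$ has a basis $(b_i)$ of unit vectors such that $a=\sum_ic_ib_i$ implies $|c_i|\le\|a\|$ for all $i$.

Put $M=3n/\epsilon$ and $E=\{k:\max_i|b_i(k)|>M\}$. Markov's inequality gives $q(E)\le\epsilon/3$. The queries are
$$\mathbf 1_E\qquad\text{and}\qquad\tfrac12\big(\mathbf 1+b_i\mathbf 1_{E^c}/M\big).$$

To prove (2), note that the minimax theorem gives $f\in[0,1]^K$ with
$$\mathrm{tv}(p,F(q))=\langle f,p\rangle-\max_{p'\in F(q)}\langle f,p'\rangle.$$
By linear programming duality, the last maximum equals $\langle a,q\rangle$ for some $a\in V$ with $a\ge f$ coordinatewise. Thus $a\ge0$ and $\|a\|=\langle a,q\rangle\le1$, so all coefficients of $a$ lie in $[-1,1]$.

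The hypothesis of (2) gives $|\langle b_i\mathbf 1_{E^c},p-q\rangle|\le6M\tau$. Hence
$$\langle f,p\rangle\le p(E)+\langle a\mathbf 1_{E^c},p\rangle\le\frac\epsilon3+3\tau+\langle a,q\rangle+6nM\tau.$$
Since $6nM\tau=\epsilon/3$ and $3\tau\le\epsilon/3$, this proves (2).

**Step 2: searching for $q$.** Start with the uniform distribution, and ask the queries for the current $q$. If every answer is within $2\tau$ of $\langle g,q\rangle$, output $q$. In a valid run, (2) then applies.

Otherwise, take the first query $g$ whose answer deviates by more than $2\tau$, and replace it by $\mathbf 1-g$ if the answer was too small. In a valid run, $\langle g,p-q\rangle>\tau$. Continue with $q'_k\propto q_ke^{4\tau g_k}$, which has full support. By Hoeffding's lemma,
$$\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q')=4\tau\langle g,p\rangle-\ln\sum_kq_ke^{4\tau g_k}\ge4\tau\langle g,p-q\rangle-2\tau^2>2\tau^2.$$
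The divergence starts at no more than $\ln K$, so a valid run ends within $T$ queries. Shorter runs are padded with zero queries, and any other run is stopped after $T$ queries. ∎

### Proof of Lemma 3

Put $\delta=\tau/(12T)$. Choose positive integers $s$ and $N=s\lceil\log_2K\rceil+1$ such that
$$2NTe^{-2s\delta^2}<1.\tag{3}$$
Since $T\le1/\delta$, this is possible with $s=O(\delta^{-2}\log(\delta^{-1}\log2K))$. The width will be $NT=\tilde O(T^3\tau^{-2}\log K)$.

**Step 1: every distribution avoids the thresholds of some copy.** A shift vector $\xi\in[0,\tau)^T$ defines the grid $\xi_t+\tau\mathbb Z$ at step $t$. The *margin* of a number is its distance to this grid. *Rounding* sends it to the midpoint of its half-open grid cell. The *exact run* on $p$ answers each query $g$ with the rounding of $\langle g,p\rangle$.

Fix $p$ and choose $\xi$ uniformly. The query at step $t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Its value therefore has margin below $3\delta$ with probability at most $6\delta/\tau=1/(2T)$. With probability at least $1/2$, all margins are at least $3\delta$.

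Draw $N$ independent shift vectors. There are at most $K^s<2^N$ empirical distributions of $s$ labels. By a union bound, we can fix the shifts so that each such distribution has an exact run with all margins at least $3\delta$.

Now let $p\in\Delta$ be arbitrary. Its $N$ exact runs ask at most $NT$ queries. By Hoeffding's inequality and (3), some empirical distribution $\hat p$ of $s$ labels agrees with $p$ to within $\delta$ on all of them.

Take a shift vector for which $\hat p$ has all margins at least $3\delta$. Whenever the runs on $p$ and $\hat p$ ask the same query, the two values differ by at most $\delta$, so they lie in the same cell. By induction, the runs coincide. Thus **every $p\in\Delta$ has an exact run with all margins at least $2\delta$.**

**Step 2: a convex loss for each copy.** Fix one of the shift vectors. For $u_{<t}\in\mathbb R^{t-1}$, let $\bar Q_t(u_{<t})\in[0,1]^K$ be the query asked after receiving the roundings of $u_1,\dots,u_{t-1}$.

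Convolve $\bar Q_t$ with a smooth probability density supported in $[-\delta/2,\delta/2]^{t-1}$. The result $Q_t$ is smooth and $[0,1]^K$-valued. It equals $\bar Q_t$ wherever all coordinates have margin at least $\delta$. For $t=1$, it is simply the first query. On $[0,1]^T$, define
$$L^\xi(u,k)=\sum_{t=1}^T\lambda_t\big(u_t-Q_{t,k}(u_{<t})\big)^2.\tag{4}$$

We choose positive weights inductively, starting from $\lambda_1=1$. Suppose the sum of the first $t-1$ terms has Hessian at least $\mu I$ on $[0,1]^{t-1}$, where $\mu>0$, for every label and all $N$ shifts. In a direction $(h,h_t)$, the $t$-th square has second derivative
$$2(h_t-\nabla Q_{t,k}\cdot h)^2-2(u_t-Q_{t,k})\,h^\top\nabla^2Q_{t,k}\,h.$$
By compactness, the second term is at most $C\|h\|^2$ in absolute value, for some constant $C$. If $\lambda_tC\le\mu/2$, the sum of the first $t$ terms has second derivative at least
$$\frac\mu2\|h\|^2+2\lambda_t(h_t-\nabla Q_{t,k}\cdot h)^2.$$
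This is positive in every nonzero direction. Compactness gives a uniform positive lower bound on the Hessian, and the induction continues.

We also require $\lambda_t\le\delta^2\lambda_{t-1}/2$, and put $\gamma=\delta^2\lambda_T/2$. Then
$$\gamma+\sum_{j>t}\lambda_j\le\delta^2\lambda_t\qquad(1\le t\le T).\tag{5}$$
The final loss is the sum of the $N$ losses (4), each on its own block of $T$ coordinates. It is smooth and strongly convex on a neighborhood of $[0,1]^{NT}$.

**Step 3: decoding.** Suppose the total risk is within $\gamma$ of its minimum. Then the same holds in each block. Within one block, put $x_t=\langle Q_t(u_{<t}),p\rangle\in[0,1]$.

Replacing $u_t$ by $x_t$ leaves the earlier terms of the risk unchanged. It lowers term $t$ by $\lambda_t(u_t-x_t)^2$, and raises the later terms by at most $\sum_{j>t}\lambda_j$. By (5),
$$|u_t-x_t|\le\delta\qquad\text{for every }t.\tag{6}$$

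Call a block *readable* if all its coordinates have margin at least $\delta$. This can be checked without knowing $p$. In a readable block $Q_t=\bar Q_t$, and by (6) the rounded coordinates answer the procedure's queries with error at most $\tau/2+\delta\le\tau$. They therefore determine a valid output.

Finally, consider the block given by Step 1. Suppose $u_1,\dots,u_{t-1}$ have margin at least $\delta$ and lie in the cells of the exact run. Then $x_t$ is the next value of that run, so it has margin at least $2\delta$. By (6), $u_t$ lies in the same cell with margin at least $\delta$. By induction, this block is readable.

The decoder returns the output of the first readable block, and a fixed output if there is none. ∎

### Proofs of Theorem 1 and Corollary 2

For each $q\in\Delta^\circ$, choose an $(n-1)$-flat $F(q)$ through $q$ that meets at most one $P_y^\epsilon$. Apply Lemmas 2 and 3. Since $T=O(n^5\epsilon^{-4}\log K)$, the width is as claimed.

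Let $p\in P_y$. Every point with excess risk at most $\gamma$ yields a $q$ with $\mathrm{tv}(p,F(q))\le\epsilon$. The compact set $F(q)$ then meets $P_y^\epsilon$, and this identifies $y$. Markov's inequality gives the bound on the error probability.

For Corollary 2, the lower bound follows as in Lemma 1. For the upper bound, use the flats defining $\kappa_\epsilon$ and apply Lemmas 2 and 3 with accuracy $\epsilon/2$. Return the action attached to $F(q)$. Regret is 2-Lipschitz in total variation, so the regret of this action at $p$ is at most $2\epsilon$. ∎

### Proof of Theorem 2

**Lower bound.** Consider an $m$-flat through the uniform distribution $q$. Let $W$ be the row space of $G-(Gq)\mathbf 1^\top$. The flat is $\Delta\cap W^\perp$, with $\dim W\le m$ and $\mathbf 1\in W^\perp$.

Put $\sigma_y=\max\{w_y:w\in W,\ \|w\|_1\le1\}$, and form a $K\times K$ matrix whose row $y$ attains this maximum. It has rank at most $m$, and its eigenvalues have modulus at most 1. Taking the trace gives the standard bound $\sum_y\sigma_y\le m$. Hence two distinct labels satisfy $\sigma_y\le\sigma:=m/(K-1)$.

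For each of these labels, the Hahn–Banach theorem gives $z$ with $\|z\|_\infty\le\sigma$ and $\langle z,w\rangle=w_y$ on $W$. The vector $r=e_y-z+\sigma\mathbf 1$ lies in $W^\perp$. It satisfies $r_y\ge1$, and $0\le r_k\le2\sigma$ for $k\ne y$. Its normalization $p$ lies in the flat and satisfies
$$p_k\le\frac{2m}{K-1}\,p_y\quad(k\ne y),\qquad p_y\ge\frac1{1+2m}.$$
If $m$ is below the stated bound, then $p\in P_y$. The flat thus meets two of the sets.

**Sharpness.** Let $\rho\ge2$, $b=\lceil2\rho\rceil-1$ and $J=\lceil K/b\rceil$. Give each label $k$ a distinct pair consisting of a group $j(k)\in[J]$ and a position $i(k)\in[b]$. Each group has a coordinate $x_j\in[1,b]$.

Define $C^1$ functions $f_1,\dots,f_b$ by prescribing, for $l=1,\dots,b-1$,
$$f_i'(l+\tfrac12)=\begin{cases}\sqrt{b-l},&i\le l,\\-\sqrt l,&i>l.\end{cases}$$
Interpolate these derivatives linearly, and extend them as constants beyond the end points. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\frac12,\frac12]$ and zero outside $(-1,1)$.

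Split the groups into $\lceil J/h\rceil$ bundles of at most $h=\min\{\lfloor\rho/2\rfloor,J\}$ groups. Give each bundle $1+\lceil\log_2h\rceil$ further coordinates in $[0,1]$, and call all these coordinates $z$. Let $\beta_j$ be the vector that vanishes outside the bundle of $j$, and inside it consists of a 1 followed by the binary index of $j$ within the bundle. Put
$$L((x,z),k)=f_{i(k)}(x_{j(k)})+\lambda\big\|z-\omega(x_{j(k)}-i(k))\,\beta_{j(k)}\big\|^2.$$

Let $p\in P_y$, so that $p_y\ge1/K$. For $l\ge i(y)$, the risk of the first term has derivative at $x_{j(y)}=l+\frac12$ at least
$$p_y\sqrt{b-l}-\frac{p_y}\rho(b-l)\sqrt l\ \ge\ \frac1K\Big(1-\frac b{2\rho}\Big)=:\zeta>0.$$
Here we used $\sqrt{l(b-l)}\le b/2$. Symmetrically, the derivative is at most $-\zeta$ for $l<i(y)$. By interpolation, these bounds hold for all $x_{j(y)}\ge i(y)+\frac12$ and all $x_{j(y)}\le i(y)-\frac12$ in $[1,b]$, respectively.

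Choose $\lambda>0$ so small that all $x$-derivatives of the second term are below $\zeta$ in absolute value. Every stationary point then satisfies $|x_{j(y)}-i(y)|<\frac12$. Stationarity in $z$ gives
$$z=\sum_j\pi_j\beta_j,\qquad\pi_j=\sum_{k:\,j(k)=j}p_k\,\omega(x_j-i(k)).$$
At most two labels contribute to each $\pi_j$. Thus $\pi_{j(y)}\ge p_y$, while $\pi_j<2p_y/\rho$ for $j\ne j(y)$.

It follows that the bundle of $j(y)$ has strictly the largest total mass, and that $j(y)$ carries more than half of this mass. So $z$ determines the bundle and each binary digit of $j(y)$. Rounding $x_{j(y)}$ then determines $y$, and the loss is trap-free. Its width is
$$J+\lceil J/h\rceil\big(1+\lceil\log_2h\rceil\big)=(1+o(1))\frac K{2\rho}.$$
The matching lower bound follows from the first part and Lemma 1. ∎

### Proof of Theorem 3

A convex decreasing function of a concave score is convex. Scale $\ell$ so that $1\le|\ell'|\le v$.

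In both constructions the scores lie in $[0,1]$, and $\phi_y$ equals 1 at exactly one point $c_y$. For every prediction $z$,
$$R_p(z)-R_p(c_y)\ge p_y\big(1-\phi_y(z)\big)-v\sum_{k\ne y}p_k\big(\phi_k(z)-\phi_k(c_y)\big)_+.\tag{7}$$

**Part 1.** The domain has dimension $J$, and $c_y=(e_{j(y)},s_y)$. For $z=(u,s)$, put $x=1-u_{j(y)}$ and $x'=|s-s_y|$. Then
$$1-\phi_y(z)=x+\tfrac12(x'-x)_+.$$
A label outside the group of $y$ has score 0 at $c_y$ and score at most $u_{j(k)}$ at $z$. These labels gain at most $bx$ in total. Each other label in the group of $y$ gains at most $\frac12(x'-x)$, by the triangle inequality.

The positive gains therefore sum to at most $b(1-\phi_y(z))$. By (7),
$$R_p(z)-R_p(c_y)\ge\big(1-\phi_y(z)\big)\Big(p_y-vb\max_{k\ne y}p_k\Big).$$
Since $vb\le\rho$, this is positive for $p\in P_y$ and $z\ne c_y$.

**Part 2.** Put $n=\lceil2v/(1-\eta)\rceil$, $B=16n$ and $D=\lceil2\log_2(2K)\rceil$. The width $D(B-1)$ is as claimed. Say that $k$ *occupies* the $D$ buckets $(i,h_i(k))$. We need the following expansion property:

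> For every $y$ and every $S\subset[K]\setminus\{y\}$ with $|S|\le n$, the labels in $S$ occupy at least $D|S|/2$ buckets not occupied by $y$.

Choose all hash values independently and uniformly. Reveal those of $y$, and then those of $S$ one at a time. Each lands in an occupied bucket with conditional probability at most $n/B=1/16$. The property thus fails for $(y,S)$ with probability at most $2^{D|S|}16^{-D|S|/2}=2^{-D|S|}$. Since $K\sum_{i\ge1}K^i2^{-Di}<1$, suitable maps exist.

The point $c_y$ puts unit mass on each bucket of $y$. Expansion implies $\phi_k(c_y)=0$ for $k\ne y$. Put $x=1-\phi_y(u)$. The buckets not occupied by $y$ have total mass at most $Dx$.

Fix $S$ as above and a level $\theta>0$. Applying expansion to $\{k\in S:\phi_k(u)\ge\theta\}$ gives at least $D/2$ such buckets of mass at least $\theta$ per label in that set. Integrating over $\theta$ yields
$$\sum_{k\in S}\phi_k(u)\le2x.\tag{8}$$

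For $p\in P_y$, let $\mu=\max\{\max_{k\ne y}p_k,\ (1-p_y)/n\}$. Our assumptions give $\mu<p_y/(2v)$. If $\mu>0$, the vector $(p_k/\mu)_{k\ne y}$ has entries in $[0,1]$ and sum at most $n$. It is therefore a convex combination of indicators of sets of size at most $n$.

By (8), $\sum_{k\ne y}p_k\phi_k(u)\le2\mu x$, which also holds when $\mu=0$. The right side of (7) is thus at least $x(p_y-2v\mu)$, and this is positive for $u\ne c_y$. ∎

### Proof of Theorem 4

Let $G$ have columns $g_k$. We first prove a collision property:

> If $p,p'\in\Delta$ and $Gp=Gp'$, there are weights $w_k\in[1,v]$ such that the normalizations of $(w_kp_k)$ and $(w_kp'_k)$ have a common stationary point.

For the first form in Definition 4, $R_p-R_{p'}$ is constant. Take $w=\mathbf 1$ and any minimizer. For the second form, let $u$ maximize $\langle Gp,\cdot\rangle$ on $\mathcal U$, and put
$$w_k=\frac{\max|\ell'|}{|\ell'(\langle g_k,u\rangle+a_k)|}.$$
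At $u$, the gradients of both reweighted risks are positive multiples of $-Gp$. So (1) holds for both.

**Part 1.** Suppose $n=m+1$ is below the stated bound. Then $\beta=\sqrt{n/(K-1)}<1/(5v\rho)$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the rows of $G$. Its trace is at most $n$, so two distinct labels $y,y'$ satisfy $\|\Pi e_y\|_2,\|\Pi e_{y'}\|_2\le\beta$. Put $z=(I-\Pi)(e_y-e_{y'})$. Then $Gz=0$ and $\langle\mathbf 1,z\rangle=0$. Moreover,
$$z_y>\tfrac35,\qquad z_{y'}<-\tfrac35,\qquad|z_k|\le2\beta\quad(k\ne y,y'),$$
and $\|z\|_1\le2+2\beta\sqrt K\le5\sqrt n$.

Let $p$ and $p'$ be the normalized positive and negative parts of $z$. They satisfy $Gp=Gp'$. Also,
$$p_y>v\rho\max_{k\ne y}p_k,\qquad p_y>\frac1{5\sqrt n}>v(1-\eta),$$
and likewise for $p'$ and $y'$. After any reweighting by factors in $[1,v]$, the two distributions lie in $P_y$ and $P_{y'}$. The collision property contradicts trap-freeness.

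**Part 2.** The observed labels are the $2r$ pairs $(i,b)\in[r]\times\{0,1\}$ and the $2^r$ strings $x\in\{0,1\}^r$. A clean label is a pair $(s,\sigma)$, with $s\in\{0,1\}^r\setminus\{0\}$ and $\sigma\in\{\pm1\}$. Put
$$X_{s,\sigma}=\{x:(-1)^{s\cdot x}=\sigma\},\qquad\theta=\frac1{v(r+1)}.$$
Let $P_{s,\sigma}$ consist of the distributions supported on $\{(i,s_i):i\in[r]\}\cup X_{s,\sigma}$ that give mass at least $\theta$ to each pair $(i,s_i)$ and to the set $X_{s,\sigma}$.

With tolerance $\theta/3$, the indicators of the $r$ pairs $(i,1)$ reveal $s$. The indicator of $X_{s,+1}$ then reveals $\sigma$. Lemma 3 gives $w_{\rm cvx}\le\tilde O(v^2r^6)$.

Now take a trap-free static loss of ratio $v$, and fix $s\ne0$. Suppose the convex hulls of $\{g_x:x\in X_{s,+1}\}$ and $\{g_x:x\in X_{s,-1}\}$ intersect. Give each of the two corresponding mixtures total mass $1/(r+1)$, and add mass $1/(r+1)$ on each pair $(i,s_i)$. This produces $p,p'$ with $Gp=Gp'$. All their reweightings by factors in $[1,v]$ lie in $P_{s,+1}$ and $P_{s,-1}$, respectively. The collision property again gives a contradiction.

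The two compact hulls are therefore strictly separated. So for each $s$, some affine function of $g_x$ has sign $(-1)^{s\cdot x}$; for $s=0$, take the constant 1. The matrix of these values has rank at most $m+1$. By Forster (2002), every real matrix with the strict sign pattern $((-1)^{s\cdot x})_{s,x\in\{0,1\}^r}$ has rank at least $2^{r/2}$. Hence $m\ge2^{r/2}-1$. ∎
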